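# Coulomb GAN Kinetics: A Vlasov–Boltzmann Law for Cancelling Charges, Derived for All Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning theory of Coulomb GANs assumes that real and generated samples move in their common potential field and cancel when they meet. Such a system combines a self-consistent force with collisions, two mechanisms that kinetic theory treats by different methods. We study deterministic gradient descent with momentum for $N$ real and $N$ generated samples that interact through a Plummer kernel and cancel on contact. We prove that in the Boltzmann–Grad scaling the samples follow the Vlasov–Boltzmann annihilation equation. This holds in every dimension $m\ge2$, on every finite time interval, with exponentially small failure probability. It needs neither noise nor small data, and it includes frictionless Newtonian dynamics. To our knowledge, it is the first derivation from deterministic dynamics of a nonlinear kinetic equation with both a self-consistent force and a Boltzmann collision term. As inertia vanishes, we obtain an explicit cancellation law. Under this law the Coulomb GAN energy tends to zero for every kernel width, at a polynomial rate whose exponent does not depend on $m$.

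## 1 Introduction

Coulomb GANs (Unterthiner et al., 2018) treat real and generated samples as opposite charges. The difference $\rho$ of their densities creates a field $E$, and learning is modeled by

$$\partial_t\rho=-\nabla\cdot(|\rho|E).\tag{1}$$

In this model both kinds of samples move, and opposite charges are assumed to cancel. With the Coulomb kernel, the same equation describes signed vortices in superconductors (E, 1994; Chapman et al., 1996).

This picture leaves three problems. First (I), cancellation is postulated for densities, and the law that actual samples obey is not derived.

Second (II), the standard tools for such a derivation do not combine. Mean-field arguments compare the samples with independent trajectories, up to errors of order $N^{-1/2}$. Collision arguments need the trajectories to a precision finer than the contact radius, which is of order $N^{-1/(m-1)}$. For $m=2,3$, fluctuations of the field therefore decide which samples collide. The collisions in turn change the field.

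Third (III), the convergence argument of Unterthiner et al. takes the kernel width small depending on $\rho$. It does not give convergence for a prescribed kernel.

We solve (I) and (II) for samples with momentum. The key observation is that the field carries little information: $O(N^{7/8})$ bits describe its effect on all trajectories more precisely than collisions require. In a prescribed field, deviations have probability $e^{-cN}$. We can therefore control all fields at once, including the one that the samples create. Section 2 states this result, removes the inertia, and solves (III) in terms of the energy. The proofs are in the appendix.

**Related Work.** Braun & Hepp (1977) and Dobrushin (1979) derived the Vlasov equation for smooth forces; see Duerinckx & Jabin (2026) for singular ones. Lanford (1975) derived the Boltzmann equation for short times, and Deng et al. (2024) for long times. The first group of results has no collision term, and the second has no self-consistent force.

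The closest work is that of Matthies & Theil (2010; 2012). They derived the Boltzmann annihilation equation for all times for particles that move on straight lines, and showed that it can fail for concentrated velocity distributions. Collision trees are central to their argument and to ours. Desvillettes, Saffirio and Simonella studied a mean field together with collisions for the Lorentz gas, where the collision term is linear. Desvillettes & Ricci (2004) showed that a given force can destroy the Boltzmann limit.

For signed gradient flows, Garroni et al. (2020) treat regularized interactions without cancellation, and van Meurs et al. (2022) treat cancellation on the line. Van Meurs et al. (2024) raise the question of the many-particle limit with cancellation for planar Brownian charges, a system constructed by van Meurs & Tardy (2026).

We use local convergence to trees (Aldous & Steele, 2004) and the alternating-path property of greedy matchings (Karp et al., 1990). Covering a low-complexity family of fields is close in spirit to Chatterjee & Dembo (2016). The entropy behind Theorem 3 appears in dislocation dynamics (Cannone et al., 2010). Lin & Rigollet (2026) prove global convergence for one-species flows with spectrally nonnegative kernels.

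## 2 Kinetics of Coulomb GANs

### 2.1 General Considerations on Cancelling Charges

Fix $m\ge2$ and the Plummer kernel

$$k(x)=(|x|^2+\epsilon^2)^{-d/2},\qquad x\in\mathbb R^m,\quad d,\epsilon>0.$$

There are $N$ real samples, of type $s=+$, and $N$ generated samples, of type $s=-$. Sample $i$ has a phase point $(x_i,w_i)$, consisting of position and velocity. Set

$$\hat f_s(t)=\frac1N\sum_{i\text{ of type }s,\text{ alive at }t}\delta_{(x_i(t),w_i(t))}.$$

Let $\hat\rho_N$ be the position marginal of $\hat f_+-\hat f_-$, and let $\hat E_N=-\nabla k*\hat\rho_N$. A sample of type $s$ moves by

$$\dot x_i=w_i,\qquad \dot w_i=\beta_s\hat E_N(t,x_i)-\lambda w_i,\tag{2}$$

where $\beta_\pm\in\mathbb R$ and $\lambda\ge0$. The choice $\lambda=0$ gives Newton's equations. The choice

$$\lambda=1/\tau,\qquad\beta_\pm=\pm1/\tau\tag{3}$$

gives gradient descent with momentum on the Coulomb GAN energy

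$$F(\rho)=\frac12\iint k(x-y)\,\rho(dx)\rho(dy).$$

Two living samples of opposite types are removed as soon as their distance is at most $a$. Simultaneous contacts are processed in the lexicographic order of the labels. We use the Boltzmann–Grad scaling

$$\omega_{m-1}Na^{m-1}=\gamma\in(0,\infty),$$

where $\omega_{m-1}$ is the volume of the unit ball in $\mathbb R^{m-1}$.

The initial phase points are independent, with Lipschitz, compactly supported probability densities $f^0_\pm$. There is no other randomness.

### 2.2 From Samples to Densities

The Vlasov–Boltzmann annihilation equation is

$$\partial_tf_\pm+w\cdot\nabla_xf_\pm+\nabla_w\cdot\big((\beta_\pm E-\lambda w)f_\pm\big)=-\gamma f_\pm\int|w-w'|\,f_\mp(t,x,w')\,dw',\tag{4}$$

with $E=-\nabla k*\int(f_+-f_-)\,dw$. A solution is a pair of nonnegative Borel densities, each of mass at most one, that satisfies (4) along characteristics; see (10) below. We write $\|\cdot\|_{BL}$ for the bounded Lipschitz norm of measures.

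**Theorem 1 (Kinetic limit for all times).** *Equation (4) has a unique global solution with initial data $f^0_\pm$. For all $T,\delta>0$ there is $c>0$ such that, for all large $N$,*

$$\mathbb P\Big(\sup_{t\le T}\sum_{s=\pm}\|\hat f_s(t)-f_s(t)\|_{BL}>\delta\Big)\le e^{-cN}.$$

*Proof.* See Section A.2.

The theorem makes no assumption about recollisions. A force can in general make them typical (Section A.1). We prove that no Plummer field does so.

### 2.3 The Learning Process at Small Inertia

Under (3) with small $\tau$, real samples move with velocity close to $E$, and generated samples with velocity close to $-E$. This leads to

$$\partial_tp_\pm\pm\nabla\cdot(p_\pm E)=-2\gamma|E|\,p_+p_-,\qquad E=-\nabla k*(p_+-p_-).\tag{5}$$

**Theorem 2 (Cancellation law).** *Equation (5) has a unique global Lipschitz solution with initial data $p^0_\pm=\int f^0_\pm\,dw$. Let $f^\tau$ solve (4) with parameters (3). For every $T$ there is $C$ such that, for all small $\tau$,*

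$$\sup_{t\le T}\Big\|\int f^\tau_\pm(t,\cdot,w)\,dw-p_\pm(t)\Big\|_\infty\le C\tau.$$

*Proof.* See Section A.3.

The difference $\rho=p_+-p_-$ thus obeys

$$\partial_t\rho=-\nabla\cdot\big((p_++p_-)E\big).\tag{6}$$

This agrees with (1) where the two densities do not overlap. Formally, (1) is the case $\gamma=\infty$.

### 2.4 Optimality of the Solution

**Theorem 3 (Convergence for every kernel width).** *Let $0<d<m$ and $\epsilon>0$. Let $\rho=p_+-p_-$ come from (5), or let $\rho$ be a Kruzhkov entropy solution of (1), with $E=-\nabla k*\rho$ and initial value $p^0_+-p^0_-$. Then*

$$F(\rho(t))\le C\Big(\frac{\log t}{t}\Big)^{d/(d+2)}\qquad(t\ge2),$$

*where $C$ does not depend on $\gamma$.*

**Corollary 4 (Finite samples).** *Let $0<d<m$ and $\delta>0$. There are $T,\tau_0>0$ with the following property. For each $0<\tau\le\tau_0$ there is $c>0$ such that, for large $N$, the dynamics (2)–(3) satisfies*

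$$\mathbb P\Big(\sup_{t\ge T}F(\hat\rho_N(t))>\delta\Big)\le e^{-cN}.$$

*Proofs.* See Section A.4.

### 2.5 Relation to Coulomb GANs in Practice

Like (1), our model uses the exact potential and lets the real samples move. Theorem 3 depends on this motion. It says nothing about training against frozen data or about neural parametrizations. It gives convergence in energy, not in the supremum norm, and its constant depends on $m$.

Theorem 1 requires $\epsilon>0$ and initial velocities with a density. It does not cover elastic collisions, and we do not prove the limit $\gamma\to\infty$.

## 3 Conclusion

Deterministic samples that move in their own Plummer field and cancel on contact obey a Vlasov–Boltzmann equation for all times. At small inertia they cancel at rate $2\gamma|E|p_+p_-$, and this law drives the energy to its global minimum. The derivation replaces the usual comparison with independent trajectories by a law of large numbers that is uniform over fields. Extending it to the singular Coulomb kernel and to hard spheres remains open.

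## A Appendix

### A.1 Example of a Force That Defeats the Boltzmann Law

Let both types follow $\ddot x=-x$, with the same initial density. Then $x(t+\pi)=-x(t)$, so all distances are $\pi$-periodic. Every pair that ever comes into contact does so by time $\pi$, and no sample is removed afterwards. The collision term in (4), however, keeps removing mass. Smoothness of the force therefore does not suffice. Lemma 3 excludes such refocusing for bounded analytic gradient fields.

### A.2 Proof of Theorem 1

The claim is that $\hat f_\pm$ concentrates exponentially around the unique solution of (4). The proof has five steps. We prove concentration uniformly over prescribed fields, define the limiting collision tree, exclude recollisions, compute the mean, and identify the self-consistent field.

Fix $T$ and a closed cube $K\subset\mathbb R^{2m}$ containing the supports of $f^0_\pm$. Constants $C$ do not depend on $N$ or on the field.

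#### Step 1: Concentration for all fields at once

Under any field bounded by $2\|\nabla k\|_\infty$, trajectories starting in $K$ keep their positions in a fixed closed ball $B$ up to time $T$. Let $\mathcal E$ be the set of fields

$$E(t)=-\nabla k*\rho(t),\qquad 0\le t\le T,$$

where $\rho(t)$ is a measurable family of signed measures on $B$ of total variation at most 2. Then $\hat E_N\in\mathcal E$ always. Each spatial derivative of $E$ is bounded uniformly over $\mathcal E$.

Write $Z^{E,s}_{t_0,t}$ for the flow of (2) from time $t_0$ to time $t$, with $E$ in place of $\hat E_N$. It transports $f_s^0$ to

$$\bar f^E_s(t,z)=e^{m\lambda t}f^0_s(Z^{E,s}_{t,0}z).$$

The set $\mathcal E$ is compact and metrizable in the weak-$*$ topology. If $E_N\to E$, the time integrals of the fields converge locally uniformly. By Gronwall's lemma, the flows and the transported densities then converge locally uniformly too.

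Put $\eta=N^{-3/2}$. Since $m\ge2$, we have $\eta/a\to0$.

**Lemma 1.** *The set $\mathcal E$ can be partitioned into at most $\exp(CN^{7/8})$ Borel cells with the following property. For two fields in one cell, trajectories of the same type and the same initial point in $K$ have positions within $\eta$ of each other on $[0,T]$.*

*Proof.* Accelerations are bounded. On a grid of $C\eta^{-1/2}$ times, linear interpolation therefore approximates all positions to within $\eta/4$.

At each grid time, position as a function of the initial point lies in a fixed ball of $C^q(K)$, for any fixed $q$. Such a ball is covered by $\exp(C\eta^{-2m/q})$ sets of diameter $\eta/2$ in the supremum norm (Kolmogorov & Tikhomirov, 1959). Take $q=24m$. Classify fields by the first covering set that contains their position map, for each grid time and each type. The logarithm of the number of classes is at most $C\eta^{-1/2-1/12}=CN^{7/8}$. ∎

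For $E\in\mathcal E$, define the *driven system* as follows. Let all samples follow the flow of $E$ on $[0,T]$. Join two opposite samples by an edge if they come within distance $a$, and mark the edge by the first such time. Process the edges in order of their marks, breaking ties as in Section 2.1. Remove the endpoints of an edge if both are still alive. The true system is the driven system for $E=\hat E_N$.

Let $M^E_s(t)$ give mass $1/N$ to the *initial* phase point of each type-$s$ sample that is alive at time $t$. For a type $s$, a time $t$, a function $\varphi\in C(K)$ with $|\varphi|\le1$, and a cell $\mathcal C$, put

$$G_{\mathcal C}=\sup_{E\in\mathcal C}\int\varphi\,dM^E_s(t).$$

Its strict superlevel sets are projections of Borel sets, so it is measurable for the completed law.

**Lemma 2.** *For every $\delta>0$,*

$$\mathbb P\big(G_{\mathcal C}>\mathbb EG_{\mathcal C}+\delta\ \text{ for some cell }\mathcal C\big)\le\exp(CN^{7/8}-N\delta^2/4).$$

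*Proof.* Fix $E$, and run the driven system with and without one sample. We claim that the two sets of living samples always differ in exactly one element. Suppose they differ in $i$. Processing an edge has different effects in the two systems only if it joins $i$ to a sample $j$ that is alive in both. Afterwards the sets differ exactly in $j$. This proves the claim.

Replacing one initial point thus changes $\int\varphi\,dM^E_s(t)$ by at most $2/N$, for every $E$. The same holds for $G_{\mathcal C}$.

McDiarmid's inequality (1989) bounds the probability of an upper deviation $\delta$ by $\exp(-2\delta^2/\sum c_i^2)$, for a function of independent variables that changes by at most $c_i$ when variable $i$ changes. Here $\sum c_i^2=8/N$. Sum over the cells. ∎

#### Step 2: The collision tree of a prescribed field

Fix $E\in\mathcal E$. A *particle* $u=(s,z)$ is a type together with an initial point. Write $(x_u(t),w_u(t))$ for its trajectory. Two particles *meet* when their positions coincide. Distinct particles of the same type have different velocities whenever they meet, by uniqueness for (2). They therefore meet only finitely often.

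Let $P(du)$ have density $f_s^0$ on type $s$. For $u$ of type $s$, let $\nu_u(dt,dv)$ be the image of

$$\gamma|w_u(t)-w'|\,\bar f^E_{-s}(t,x_u(t),w')\,dt\,dw',\tag{7}$$

where $v$ is the particle of type $-s$ with phase point $(x_u(t),w')$ at time $t$. For initial points in $K$, this kernel has three properties.

* **(a)** Its time marginal has density at most $C$.
* **(b)** Its $v$-marginal has no atoms, since for each $t$ a given $v$ corresponds to at most one $w'$.
* **(c)** The measure $P(du)\nu_u(dt,dv)$ is symmetric in $u,v$. Indeed, in the variables at the meeting it equals
$$\gamma|w-w'|\bar f^E_s(t,x,w)\bar f^E_{-s}(t,x,w')\,dt\,dx\,dw\,dw'.$$

In the *collision tree*, the children of each vertex $u$ and their edge times form an independent Poisson process of intensity $\nu_u$. By (a), the expected number of paths of length $n$ from the root with decreasing edge times is at most

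$$(CT)^n/n!.\tag{8}$$

In any removal process of the kind above, the fate of a vertex depends only on the paths from it along which the processing order decreases. The fate of the root is therefore almost surely well defined.

Let $S^E(t,u)$ be the probability that a root $u$ is alive at time $t$. This happens exactly when no child, attached at a time $t'\le t$, is alive at $t'$ in its own subtree. Poisson thinning gives

$$S^E(t,u)=\exp\Big(-\int_{t'\le t}S^E(t',v)\,\nu_u(dt',dv)\Big).\tag{9}$$

Let $f^E_s(t)$ be the image of $S^E(t,(s,\cdot))f^0_s$ under $Z^{E,s}_{0,t}$. By (7) and (9), the pair $f=f^E$ satisfies

$$f_s(t,z)=\bar f^E_s(t,z)\exp\Big(-\int_0^th_{-s}\big(t',Z^{E,s}_{t,t'}z\big)\,dt'\Big),\tag{10}$$

where

$$h_s(t,x,w)=\gamma\int|w-w'|f_s(t,x,w')\,dw'.$$

This is (4) along characteristics, with the field prescribed.

#### Step 3: No recollisions

Fix a type $s$, a time $t$ and a point $x$. Let $\xi(t',w)$ be the position at time $t'$ of the particle of type $-s$ whose phase point at time $t$ is $(x,w)$. Call a particle $u$ of type $s$ *exceptional for $(t,x)$* if the set

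$$\{w:\ \xi(t',w)=x_u(t')\text{ for some }t'\in[0,T]\setminus\{t\}\}$$

has positive Lebesgue measure.

**Lemma 3.** *For every $E\in\mathcal E$ and every $(t,x)$, at most countably many particles are exceptional.*

*Proof.* The matrix $J=\partial_w\xi$ solves

$$\ddot J=\beta_{-s}(\nabla E)J-\lambda\dot J,\qquad J(t)=0,\quad\dot J(t)=I.$$

Since $\nabla E$ is symmetric, $W=J^\top\dot J-\dot J^\top J$ satisfies $\dot W=-\lambda W$. Hence $W=0$.

Consider any time $t_0$, and let $V=\ker J(t_0)$. By uniqueness for the linear equation, $\dot J(t_0)$ is injective on $V$. Since $W=0$, it maps $V$ into the orthogonal complement of the range of $J(t_0)$. In a basis adapted to $V\oplus V^\perp$ we obtain

$$\det J(t')=(c+o(1))(t'-t_0)^{\dim V},\qquad c\ne0.$$

So for each $w$, the determinant vanishes at a finite number $n(w)$ of times $t'\ne t$. Call these times *conjugate*. Define a finite measure on $[0,T]\times\mathbb R^m$ by

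$$\pi(A)=\int\frac{\#\{t'\text{ conjugate for }w:\ (t',\xi(t',w))\in A\}}{1+n(w)}\,e^{-|w|^2}dw.$$

*The measure $\pi$ has no atoms.* The function $\nabla k$ extends to a bounded holomorphic function on $\{|\operatorname{Im}x|<\epsilon/2\}$. The same holds for $E(t',\cdot)$, uniformly in $t'$. Thus $w\mapsto\xi(t',w)$ is real analytic. Since $E$ is bounded,

$$\xi(t',w)=\Big(\int_t^{t'}e^{-\lambda(t''-t)}dt''\Big)w+O(1)\qquad\text{as }|w|\to\infty.$$

For $t'\ne t$ this map is not constant, so its level sets have measure zero.

*The graph of each exceptional trajectory has positive $\pi$-measure.* By the implicit function theorem, the solutions $(t',w)$ of $\xi(t',w)=x_u(t')$ with $\det J\ne0$ lie on countably many $C^1$ curves. Their projections to $w$ have measure zero because $m\ge2$. For exceptional $u$, a set of velocities of positive measure must therefore reach $x_u$ at conjugate times.

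Two distinct graphs share finitely many points, which form a $\pi$-null set. Since $\pi$ is finite, only countably many graphs have positive measure. ∎

Call a pair $(u,u')$ of particles of the same type *generic* if, for $\nu_u$-almost every $(t,v)$:

* in the case $u'=u$, the particle $v$ meets $u$ only at time $t$;
* in the case $u'\ne u$, the particle $v$ never meets $u'$.

**Lemma 4.** *Draw the root of the collision tree from $f_s^0$. Almost surely, distinct vertices carry distinct particles, and all pairs of vertices of the same type are generic.*

*Proof.* Write $\nu$ also for the kernel with the time integrated out. By (a) and (c), we have $P\nu\le CP$. The mean counting measure of each generation is therefore absolutely continuous with respect to $P$.

Consider first $u'=u$. For fixed $t$, the point $(x_u(t),w_u(t))$ has a density under $P$. Given $x_u(t)$, Lemma 3 leaves only countably many velocities that make $u$ exceptional for $(t,x_u(t))$. By Fubini's theorem and (7), the pair $(u,u)$ is generic for almost every $u$.

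Next consider distinct vertices at tree distance $\ell\ge1$ within finitely many generations. Decompose the path between them at their last common ancestor, and reverse one branch using (c). The mean counting measure of such pairs is then bounded by a constant times

$$P(du)\,\nu^\ell(u,du').$$

By (b), $\nu^\ell(u,\cdot)$ has no atoms. Thus $u'\ne u$ almost surely. Moreover, for fixed $u$ and $t$, almost no $u'$ is exceptional for $(t,x_u(t))$. By Fubini's theorem, almost no child $(t,v)$ meets $u'$ at a time other than $t$. A meeting at time $t$ requires $x_u(t)=x_{u'}(t)$, which holds for only finitely many $t$. ∎

#### Step 4: The mean over a cell

**Lemma 5.** *Let $\mathcal C_N$ be cells, and let $E_N\in\mathcal C_N$ be deterministic fields with $E_N\to E$, along any sequence $N\to\infty$. Then*

$$\limsup\mathbb EG_{\mathcal C_N}\le\int\varphi(z)\,S^E(t,(s,z))\,f^0_s(z)\,dz.$$

*Proof.* Put $r=a+2\eta$. Let $\mathcal G_N$ join opposite samples whose $E_N$-trajectories come within distance $r$. Mark each edge by the first such time. By Lemma 1, $\mathcal G_N$ contains the contact graph of every field in $\mathcal C_N$.

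*Neighbors of one vertex.* Let $u_N\to u$ be particles of type $\sigma$, with $(u,u)$ generic. Particles indexed by $N$ follow $E_N$. An opposite sample starts within distance $r$ of $u_N$ with probability $O(r^m)=o(1/N)$.

Describe a later entry into the ball of radius $r$ around $u_N$ by its time $t'$, its direction $\omega\in S^{m-1}$, and the velocity $w'$. The initial point of the entering particle $v_N$ is

$$Z^{E_N,-\sigma}_{t',0}\big(x_{u_N}(t')+r\omega,\ w'\big).$$

This map is locally Lipschitz, with Jacobian $e^{m\lambda t'}r^{m-1}|(w_{u_N}(t')-w')\cdot\omega|$. By the area formula, tangential contacts have probability zero, and the entries of $N$ independent samples have intensity

$$Nr^{m-1}\big((w_{u_N}(t')-w')\cdot\omega\big)_+\,\bar f^{E_N}_{-\sigma}\big(t',x_{u_N}(t')+r\omega,w'\big)\,dt'\,d\omega\,dw'.\tag{11}$$

These measures converge in total variation. Since $\int(e\cdot\omega)_+d\omega=\omega_{m-1}|e|$, the $(t',w')$-marginal of the limit is (7).

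Fix parameters $(t',\omega,w')$ outside a null set for the limit measure. Then $v_N\to v$, where $v$ meets $u$ only at $t'$, and $(w_u(t')-w')\cdot\omega>0$. Outside any neighborhood of $t'$, the distance from $v_N$ to $u_N$ is bounded below for large $N$. In a small neighborhood of $t'$, the squared distance has second derivative

$$2|w_{v_N}-w_{u_N}|^2+O(|x_{v_N}-x_{u_N}|)>0,$$

and it is decreasing at $t'$. Hence this entry is the first contact for large $N$.

Likewise, suppose that $u_N'\to u'\ne u$ and that $(u,u')$ is generic. For almost all parameters, $v_N$ stays farther than $r$ from $u_N'$ for large $N$.

By dominated convergence, first contacts with $u_N$ have the same limiting intensity as (11). Also, a sample is adjacent to both $u_N$ and $u_N'$ with probability $o(1/N)$.

*Exploration.* Explore $\mathcal G_N$ generation by generation from a fixed sample of type $s$. Give the edges of the collision tree additional marks $\omega$ according to the limit of (11). For each $n$, we construct a coupling under which, with probability tending to one, the first $n$ generations have the same graph structure and the same parameters $(t',\omega,w')$. Corresponding particles then converge in probability, because the flows converge and $r\to0$.

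Take the roots equal, and suppose that generations up to $g$ are coupled. Given the exploration so far, the undiscovered samples are independent. Each is conditioned not to be adjacent to the vertices of generations less than $g$. For a fixed finite explored tree, this excludes a set of probability $O(1/N)$.

By Lemma 4 and the estimates above, the conditioning removes probability $o(1/N)$ from the neighborhood of each vertex in generation $g$. Two such neighborhoods also overlap in probability $o(1/N)$. Poisson approximation of the multinomial law now gives independent families of children with the limiting intensities. Since $\mathcal G_N$ is bipartite, no edge lies within a generation. This completes the induction.

*Stability within the cell.* Consider an edge with entry time $t'\le T-\theta$ and inward speed at least $\theta>0$. Its squared distance at time $t'+h$ is at most $r^2-2r\theta h+Ch^2$. For $h=8\eta/\theta$ and large $N$, this is at most $(r-4\eta)^2$, because $\eta/r\to0$.

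Distances vary by at most $2\eta$ within the cell. So for **every** field in $\mathcal C_N$, the pair comes within distance $a$, and first does so during $[t',t'+8\eta/\theta]$.

Almost surely, the first $n$ generations of the collision tree have finitely many edges, with positive inward speeds and distinct times outside $\{0,t,T\}$. With probability tending to one, all fields in $\mathcal C_N$ therefore produce these edges in the same order, with the same ones before time $t$.

If there is no decreasing path of length $n$, these edges determine the fate of the root. Let $N\to\infty$ and then $n\to\infty$, using (8). With probability tending to one, the fate of the root at time $t$ agrees with its fate in the tree, simultaneously for all fields in $\mathcal C_N$.

Finally, let $z_1$ be the initial point of the root sample. Exchangeability gives

$$\mathbb EG_{\mathcal C_N}\le\mathbb E\sup_{E'\in\mathcal C_N}\varphi(z_1)\,\mathbf 1\{\text{the root is alive at }t\text{ under }E'\}.$$

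The right side converges to the asserted bound. ∎

#### Step 5: The self-consistent field

*Uniqueness.* A nonnegative solution of (10) is bounded by $\bar f_s^E$. It is therefore bounded, with support in a fixed compact set. Let $L(t,b)$ be the largest oscillation of either component between phase points at distance at most $b$, up to time $t$. Equation (10) gives

$$L(t,b)\le Cb+C\int_0^tL(t',Cb)\,dt'.$$

Since $L(t',Cb)\le(C+1)L(t',b)$, Gronwall's lemma shows that $f_s(t,\cdot)$ is uniformly Lipschitz. So is $h_s(t,\cdot)$ on bounded sets.

For two solutions of (4), put $\Delta(t)=\sum_s\|f_s(t)-\tilde f_s(t)\|_\infty$. Their fields differ by at most $C\Delta(t)$, as do their functions $h_s$ on bounded sets. Their flows up to time $t$ differ by at most $C\int_0^t\Delta$. Equation (10) then gives $\Delta(t)\le C\int_0^t\Delta$, so $\Delta=0$.

*Convergence and existence.* Enumerate all triples $(s,t,\varphi)$, where $t$ runs through a countable dense subset of $[0,T]$ containing $0$ and $T$, and $\varphi$ runs through a countable dense subset of the unit ball of $C(K)$ that is closed under negation. Let $\Omega_{N,n}$ be the event that

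$$G_{\mathcal C}\le\mathbb EG_{\mathcal C}+1/n$$

for all cells and the first $n$ triples. By Lemma 2,

$$\mathbb P(\Omega_{N,n}^c)\le n\exp\big(CN^{7/8}-N/(4n^2)\big).\tag{12}$$

Take any sequence of initial configurations in $\Omega_{N_n,n}$, with $N_n\ge n\to\infty$. Such sequences exist by (12). Their fields $\hat E_{N_n}$ form a fixed sequence in $\mathcal E$. Pass to a subsequence that converges to some $E$.

Apply Lemma 5 to the cells containing these fields, with both $\varphi$ and $-\varphi$. By the definition of $\Omega_{N_n,n}$,

$$M_s^{\hat E_{N_n}}(t)\ \rightharpoonup\ S^E(t,(s,\cdot))f^0_s$$

for every time in the dense set. The left side is nonincreasing in $t$, and the right side is continuous in $t$. The convergence therefore holds uniformly on $[0,T]$ in the bounded Lipschitz norm.

The flows also converge uniformly, so $\hat f_s\to f_s^E$ in the same sense. Passing to the limit in $\hat E_N=-\nabla k*\hat\rho_N$ shows that $E$ is the field generated by $f^E$. By (10), $f^E$ solves (4). This proves existence, and uniqueness shows that the whole sequence converges to this solution.

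Consequently, for each $\delta>0$ there is $n$ such that the error in Theorem 1 is at most $\delta$ on $\Omega_{N,n}$ for all $N\ge n$. Otherwise we could select a sequence of the above kind that does not converge. For this $n$, the bound (12) proves the theorem. ∎

### A.3 Proof of Theorem 2

We must solve (5) and compare its solution with the position densities $p^\tau_\pm=\int f^\tau_\pm\,dw$.

Let $Y^\pm_{t_0,t}$ be the flow of $\pm E$. Along characteristics, (5) reads

$$p_\pm(t,x)=p^0_\pm(Y^\pm_{t,0}x)\exp\Big(-\int_0^t\big(\pm\nabla\cdot E+2\gamma|E|p_\mp\big)(t',Y^\pm_{t,t'}x)\,dt'\Big).\tag{13}$$

The Picard iterates of (13) are nonnegative and have mass at most one. Each spatial derivative of their fields is therefore uniformly bounded. On $[0,T]$, this bounds their supremum norms and supports, and Gronwall's lemma bounds their Lipschitz constants. The difference estimate of Step 5 then gives convergence of the iterates and uniqueness.

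From now on, constants do not depend on $\tau$. Let $E^\tau$ be the field of $f^\tau$. A characteristic starting at $(x_0,w_0)$ satisfies

$$w(t)=e^{-t/\tau}w_0\pm\frac1\tau\int_0^te^{-(t-t')/\tau}E^\tau(t',x(t'))\,dt'.\tag{14}$$

For bounded $w_0$, velocities are thus uniformly bounded. The collision terms cancel in the equation for $p^\tau_+-p^\tau_-$, so $\partial_tE^\tau$ is bounded too. Hence

$$w(t)=\pm E^\tau(t,x(t))+O(\tau+e^{-t/\tau}).$$

Along characteristics of type $\pm$, it follows that

$$h^\tau_\mp=\big(2\gamma|E^\tau|+O(\tau+e^{-t/\tau})\big)\,p^\tau_\mp.\tag{15}$$

Put $J=\partial x(t)/\partial x_0$. Differentiating (14) and using Gronwall's lemma bounds $J$ and $\dot J$. Integrating the equation of motion gives

$$x(t)=x_0\pm\int_0^tE^\tau(t',x(t'))\,dt'+\tau(w_0-w(t)),$$

$$J(t)=I\pm\int_0^t(\nabla E^\tau)J\,dt'-\tau\dot J(t).$$

Thus $x_0\mapsto x(t)$ is within $C\tau$ in $C^1$ of the flow of $\pm E^\tau$. For small $\tau$ it is a diffeomorphism with a uniformly Lipschitz inverse. Changing variables in (10) gives

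$$p^\tau_\pm(t,x)=\int\frac{f^0_\pm(x_0,w_0)}{\det J(t)}\exp\Big(-\int_0^th^\tau_\mp\,dt'\Big)\,dw_0,\tag{16}$$

where $x_0$ is determined by $x(t)=x$. In particular, $p^\tau_\pm$ is uniformly bounded.

Let $\Delta(t)=\sum_\pm\|p^\tau_\pm(t)-p_\pm(t)\|_\infty$. Then $\|E^\tau(t)-E(t)\|_{C^1}\le C\Delta(t)$. The paths and Jacobians in (16) therefore differ from those in (13) by at most $C\tau+C\int_0^t\Delta$.

Compare the two formulas using (15), the Lipschitz bounds for $f^0_\pm$, $p_\pm$ and $E$, and $\int_0^te^{-t'/\tau}dt'\le\tau$. The result is

$$\Delta(t)\le C\tau+C\int_0^t\Delta(t')\,dt'.$$

Gronwall's lemma completes the proof. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

We first bound the time integral of an entropy dissipation. We then compare this dissipation with the energy.

For an entropy solution of (1), let $p_\pm$ be its positive and negative parts. In both cases of Theorem 3, equation (6) holds, and for every $\kappa\ge0$,

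$$\partial_t(p_\pm-\kappa)_+\pm\nabla\cdot\big((p_\pm-\kappa)_+E\big)\le\mp\kappa\,\mathbf 1_{\{p_\pm>\kappa\}}\nabla\cdot E.\tag{17}$$

For (5) this follows from the chain rule and the sign of the collision term. For (1) these are Kruzhkov's inequalities.

Taking $\kappa=0$ shows that the masses are at most one and that the supports lie in a ball of radius $C(1+t)$. Equation (6) gives

$$\frac{d}{dt}F(\rho)=-\int(p_++p_-)|E|^2\le0.$$

*Entropy dissipation.* Put $\mathcal D=\int\rho\,\nabla\cdot E$. For $\theta>0$, let

$$H_\theta=\sum_\pm\int\!\!\int_\theta^\infty(p_\pm-\kappa)_+\,\frac{d\kappa}{\kappa}\,dx\ \ge0.$$

Integrate (17) in $x$ and against $d\kappa/\kappa$ over $\kappa>\theta$. Since $|(p-\theta)_+-p|\le\theta\mathbf 1_{\{p>0\}}$,

$$\frac{d}{dt}H_\theta\le-\int\big((p_+-\theta)_+-(p_--\theta)_+\big)\nabla\cdot E\le-\mathcal D+C\theta(1+t)^m.$$

For $\theta\le1$, we also have $H_\theta(0)\le C+2\log(1/\theta)$. Given $T\ge2$, choose $\theta=T^{-m-1}$. Then

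$$\int_0^T\mathcal D\,dt\le C\log T.\tag{18}$$

*Comparison with the energy.* The kernel $k$ is a positive mixture of Gaussians. Hence $k(x)=\int e^{i\zeta\cdot x}\Lambda(d\zeta)$ for a finite positive measure $\Lambda$. Writing $\tilde\rho$ for the Fourier transform of $\rho$,

$$2F=\int|\tilde\rho|^2d\Lambda,\qquad\mathcal D=\int|\zeta|^2|\tilde\rho|^2d\Lambda.$$

Let $g$ be a standard Gaussian vector in $\mathbb R^m$. Since $d<m$, for every $R>0$ we have

$$\Lambda(|\zeta|\le R)\le\sqrt e\int e^{-|\zeta|^2/(2R^2)}d\Lambda=\sqrt e\;\mathbb E\,k(g/R)\le CR^d.$$

As $|\tilde\rho|\le2$, it follows that $2F\le CR^d+R^{-2}\mathcal D$. Optimizing over $R$ gives $F^{(d+2)/d}\le C\mathcal D$. Since $F$ is nonincreasing, (18) yields

$$T\,F(\rho(T))^{(d+2)/d}\le C\log T.$$

No constant depends on $\gamma$. This proves Theorem 3. ∎

For Corollary 4, choose $T$ so that the solution of (5) has energy at most $\delta/4$ at time $T$. On measures of total variation at most 2, the energy is Lipschitz for $\|\cdot\|_{BL}$. For each sufficiently small $\tau$, Theorems 2 and 1 therefore give $F(\hat\rho_N(T))\le\delta/2$, outside an event of probability at most $e^{-cN}$.

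Between cancellations,

$$\frac{d}{dt}\Big(F(\hat\rho_N)+\frac{\tau}{2N}\sum_{i\text{ alive}}|w_i|^2\Big)=-\frac1N\sum_{i\text{ alive}}|w_i|^2.$$

A cancellation does not increase the kinetic term, and it changes $F$ by at most $Ca/N$. There are at most $N$ cancellations. As in (14), velocities are bounded independently of $t$, $\tau$ and $N$. Outside the exceptional event, we conclude that

$$\sup_{t\ge T}F(\hat\rho_N(t))\le\delta/2+C\tau+Ca\le\delta$$

for small $\tau$ and large $N$. ∎
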